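# A QUANTIZED MULTI-GRADIENT ALGORITHM WITH NEAR-OPTIMAL COMPLEXITY FOR WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Wasserstein distributionally robust multi-objective optimization under generalized $\ell$-smoothness, $\mathcal O(\epsilon^{-4})$ samples are known to suffice for $\epsilon$-Pareto stationarity. Without robustness, variance reduction gives $\mathcal O(\epsilon^{-3})$. We show that the geometry of the sample space allows one to go below both rates. Our algorithm tabulates robust gradients on a finite net and estimates their mean from one reusable set of samples. If the data lie in $\mathbb R^q$ and have a finite moment of any positive order, it needs $\tilde{\mathcal O}(\epsilon^{-2})$ samples. If they have a finite second moment, a coarser net needs $\tilde{\mathcal O}(\epsilon^{-3+2/(q+2)})$ samples and gradient evaluations. The bounds do not depend on the dimension of the decision variable. Lower bounds show that the first rate is optimal for samples and the second for gradient evaluations, up to logarithmic factors.

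## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model against several competing losses. The multiple-gradient descent algorithm (MGDA) of Désidéri (2012) moves in a direction that improves all of them. Its stochastic version needs $\mathcal O(\epsilon^{-4})$ samples under generalized smoothness (Zhang et al., 2025). Variance reduction lowers this to $\mathcal O(\epsilon^{-3})$, both for smooth objectives (Fernando et al., 2024) and under mean-square generalized smoothness (Zhuo et al., 2026). The latter is the strongest prior guarantee we know of, and its exponent is optimal for a generic stochastic gradient oracle (Arjevani et al., 2023).

Distributionally robust MOO also protects each objective against a shift of its data. Yang et al. (2026) obtain $\mathcal O(\epsilon^{-4})$ samples for $f$-divergences. The work closest to ours, Anonymous (2026), obtains the same rate for a Wasserstein penalty under generalized $\ell$-smoothness.

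The Wasserstein problem has more structure than a generic oracle. Its inner maximization already evaluates the loss at points that are not samples, and its assumptions make the robust gradient Lipschitz in the data. This suggests a question:

*What are the optimal numbers of samples and gradient evaluations once this structure is used?*

Table 1: Cost of $\epsilon$-Pareto stationarity. The last three rows are stated for data in $\mathbb R^q$ with a finite second moment.

| Method | Robustness | Samples | Gradient evaluations |
|---|---|---|---|
| Yang et al. (2026) | $f$-divergence | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| Anonymous (2026) | Wasserstein | $\mathcal O(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Zhuo et al. (2026) | none | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ |
| Theorem 4.1, fine net | Wasserstein | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-2-q})$ |
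| Theorem 4.1, coarse net | Wasserstein | $\tilde{\mathcal O}(\epsilon^{-3+2/(q+2)})$ | $\tilde{\mathcal O}(\epsilon^{-3+2/(q+2)})$ |
| Theorem 4.2 | Wasserstein | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-3+2/(q+2)})$ |

Our answer draws on several lines of work. Piecewise constant control variates go back to Bakhvalov (1959), and Jadbabaie et al. (2020) use regularity in the data for strongly convex empirical risks. Answering adaptive queries from a multiplicative-weights model is due to Hardt & Rothblum (2010), with a vector version in Ghazi et al. (2024). Gribelyuk et al. (2026) answer $k$ adaptive bounded scalar queries to accuracy $\alpha$ with $\tilde{\mathcal O}(\sqrt k/\alpha+1/\alpha^2)$ samples. We borrow their idea of reweighting a block of samples under the supervision of a corrector, and prove the variant we need in full. Our gradient lower bound uses the chain technique of Carmon et al. (2020) and Arjevani et al. (2023). It spreads each hidden direction over all components, as Peng et al. (2026) do for finite sums.

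The contributions are as follows.

- We give one algorithm with a tunable net. It reaches the guarantee of Anonymous (2026) with $\tilde{\mathcal O}(\epsilon^{-2})$ samples, or with $\tilde{\mathcal O}(\epsilon^{-3+2/(q+2)})$ samples and gradient evaluations. It does not need their bound on the inner initialization gap.
- We prove matching lower bounds against all randomized algorithms, for every $q$.

## 2 PRELIMINARIES

### 2.1 MULTI-OBJECTIVE OPTIMIZATION

Let $H=[H_1,\dots,H_m]$ be objectives on $\mathbb R^d$. Write $\nabla H=[\nabla H_1,\dots,\nabla H_m]$, and let $\Delta^m$ be the probability simplex.

**Definition 2.1.** *A point $x$ is $\epsilon$-Pareto stationary if $\min_{\lambda\in\Delta^m}\|\nabla H(x)\lambda\|\le\epsilon$.*

### 2.2 MULTI-GRADIENT DESCENT ALGORITHM

Given gradient estimates $y_1,\dots,y_m$, MGDA uses the point $\bar y$ of least norm in their convex hull. Its optimality condition is
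$$\langle y_i,\bar y\rangle\ge\|\bar y\|^2\quad\text{for all } i.\tag{2.1}$$

### 2.3 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

Objective $i$ has a loss $f_i:\mathbb R^d\times\mathbb R^q\to\mathbb R$ and an unknown data law $\mathbb P_i$. With quadratic transport cost and penalty $\gamma$, the robust objective in dual form (Sinha et al., 2018) is
$$H_i(x)=\mathbb E_{w\sim\mathbb P_i}[h_i^*(x,w)],\qquad h_i^*(x,w)=\max_{w'}\Big\{f_i(x,w')-\frac\gamma2\|w'-w\|^2\Big\}.\tag{2.2}$$
Put $g_i=\nabla_xh_i^*$. A *sample* is one draw from some $\mathbb P_i$. A *gradient evaluation* returns $f_i$ and $\nabla f_i$ at a chosen pair $(x,w)$.

## 3 QUANTIZED WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION ALGORITHM

Fix a radius $\rho$. For $\|w\|\le\rho$, the inner loop takes $K$ gradient ascent steps of size $1/\gamma$:
$$w^0=w,\qquad w^{k+1}=w+\gamma^{-1}\nabla_wf_i(x,w^k),\qquad \hat g_i(x,w)=\nabla_xf_i(x,w^K).\tag{3.1}$$
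Set $\hat g_i(x,w)=0$ if $\|w\|>\rho$ or if $w$ is a dummy symbol $\perp$. Let $\mathcal C$ be a set of $M$ points of norm at most $\rho$, and let $\pi:\mathbb R^q\to\mathcal X=\mathcal C\cup\{\perp\}$ be a quantizer. Then
$$\mathbb E\,\hat g_i(x,w)=\mathbb E\,\hat g_i(x,\pi(w))+\mathbb E\big[\hat g_i(x,w)-\hat g_i(x,\pi(w))\big].\tag{3.2}$$
The last term has small variance and is estimated from fresh samples. The first term on the right is the mean of a finite table, which Algorithm 2 estimates from samples drawn once. We use (3.2) every $S$ iterations and the SPIDER recursion (Fang et al., 2018) in between. Write $\mathrm{clip}_B(y)=y\min\{1,B/\|y\|\}$.

**Algorithm 1** Quantized WDR-MOO

> **Init:** $x_0$. For each $i$, start a copy $\mathsf{Cas}_i$ of Algorithm 2 for $T/S$ queries, with $p$ the law of $\pi(w)$, $w\sim\mathbb P_i$.
>
> **For** $t=0,\dots,T-1$:
> 1. If $S$ divides $t$, then for each $i$ tabulate $\hat g_i(x_t,\cdot)$ on $\mathcal X$, draw $b$ fresh samples from $\mathbb P_i$, and set
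> $$y_{t,i}=V\,\mathsf{Cas}_i\big(\hat g_i(x_t,\cdot)/V\big)+\tfrac1b\textstyle\sum_{l=1}^b[\hat g_i(x_t,w_l)-\hat g_i(x_t,\pi(w_l))].$$
> 2. Otherwise, for each $i$ draw $S$ fresh samples from $\mathbb P_i$ and set
> $$y_{t,i}=y_{t-1,i}+\tfrac1S\textstyle\sum_{l=1}^S[\hat g_i(x_t,w_l)-\hat g_i(x_{t-1},w_l)].$$
> 3. Let $\bar y_t$ be the point of least norm in $\mathrm{conv}\{y_{t,1},\dots,y_{t,m}\}$. Set $u_t=\mathrm{clip}_B(\bar y_t)$ and $x_{t+1}=x_t-\eta u_t$.

The tables depend on earlier answers, so a plain empirical mean could overfit. Algorithm 2 splits its samples into blocks that communicate only through noisy messages. Each block learns to reweight itself from the next block, which is noisier and hence less overfitted. For a measure $\omega$ on $\mathcal X$, write $\omega[\psi]=\sum_c\omega(c)\psi(c)$. Let $\varphi(u)=2\log\frac{1+e^u}2$.

**Algorithm 2** Cascade for $k$ queries to a law $p$ on $\mathcal X$

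> **Init:** block size $n$, $J=\lceil4\log_2n\rceil$, $\Lambda=\log(|\mathcal X|2^J)$. Draw $J$ independent blocks of $n$ samples from $p$, with empirical laws $p_1,\dots,p_J$. For $0\le j\le J$ set
> $$z_j=0\in\mathbb R^{\mathcal X},\qquad s_j^2=2^jkn,\qquad\beta_j=1/(ns_j^2),\qquad\kappa_j=300\Lambda\beta_j^2s_j^2.$$
> Define $\Phi_0(z)=\log\sum_ce^{z(c)}$, $\Phi_J(z)=p_J[z]$, and
> $$\Phi_j(z)=p_j[\varphi(z)]+\log\big(1+\textstyle\sum_ce^{z(c)-\Lambda}\big)\qquad(0<j<J).$$
> **On a query** $\psi:\mathcal X\to\mathbb R^d$, replace each $\psi(c)$ by $\mathrm{clip}_{\sqrt n}(\psi(c))$ and perform $n^3$ rounds:
> 1. For all $j$, set $\omega_j=\nabla\Phi_j(z_j)$, $a_j=\omega_j[\psi]$, and $\tilde a_j=a_j+\mathcal N(0,s_j^2I_d)$, with independent noise.
> 2. For all $j<J$ and $c\in\mathcal X$, add $\beta_j\langle\tilde a_{j+1}-\tilde a_j,\psi(c)\rangle-\kappa_j\|\psi(c)\|^2$ to $z_j(c)$.
>
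> **Return** the average of $a_0$ over these rounds. Keep the scores $z_j$ for the next query.

The rounds use no new samples and no gradient evaluations. Their arithmetic cost is polynomial in $n$, $M$ and $d$, and we have not optimized it.

## 4 CONVERGENCE ANALYSIS

We use the first three assumptions of Anonymous (2026). The objectives are bounded below, and $\Delta_0>0$ satisfies $H_i(x_0)-\inf H_i\le\Delta_0$ for all $i$.

**Assumption 1 (Generalized smoothness).** *Let $\ell(u)=L_0+L_1u^v$ with $L_0,L_1>0$ and $0\le v<2$, and let $G>0$. For $z=(x,w)$ put $\ell_z=\ell(\|\nabla_xf_i(z)\|+G)$. Then $\nabla_xf_i$ is $\ell_z$-Lipschitz on the ball of radius $G/\ell_z$ around $z$. Also, $\nabla_wf_i$ is $L_w$-Lipschitz in $(x,w)$.*

**Assumption 2 (Strong concavity).** *$\mu:=\gamma-L_w>0$.*

**Assumption 3 (Bounded fourth moment).** *For all $i$ and $x$, the vector $g_i(x,w)$ has mean $\nabla H_i(x)$, and $\mathbb E\|g_i(x,w)-\nabla H_i(x)\|^4\le\sigma^4$.*

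Constants in $\mathcal O(\cdot)$ may depend on the constants above, on $m$, $\delta$ and $\max_i\|\nabla_wf_i(x_0,0)\|$, and on any stated moment bound. They do not depend on $d$ or $q$. The notation $\tilde{\mathcal O}$ also hides polynomial factors in $q$ and $\log(1/\epsilon)$.

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $0<\delta<1/2$, and let $\epsilon$ be sufficiently small. The parameters of Algorithm 1 can be chosen, with $T=\Theta(\epsilon^{-2})$, so that with probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\min_{\lambda\in\Delta^m}\|\nabla H(x_t)\lambda\|^2\le\epsilon^2,\tag{4.1}$$
*at either of the following costs.*

*(i) Let $\rho\ge1$ satisfy $\mathbb P_i(\|w\|>\rho)\le\epsilon^2$ for all $i$, and put $D=q\log(3\rho/\epsilon)$. The number of samples is*
$$\mathcal O\big(\min\{\epsilon^{-2}D\log^2(D/\epsilon),\ \epsilon^{-3}\}\big).$$
*This is $\tilde{\mathcal O}(\epsilon^{-2})$ if each $\mathbb P_i$ has a finite moment of some positive order.*

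*(ii) Suppose $\mathbb E_{\mathbb P_i}\|w\|^2\le R^2$ for all $i$, where $R\ge1$. For any $\theta\in[\frac2{q+2},1]$, the cost is $\tilde{\mathcal O}(\epsilon^{-3+\theta})$ samples and $\tilde{\mathcal O}(\epsilon^{-1-\theta(q+1)})$ gradient evaluations. At $\theta=\frac2{q+2}$, both are $\tilde{\mathcal O}(\epsilon^{-3+2/(q+2)})$.*

**Theorem 4.2.** *Fix $m$, $q$, and positive constants $L_0,L_w,\sigma,\Delta_0$ and $\gamma>L_w$. Consider the instances, of arbitrary dimension $d$, that satisfy Assumptions 1–3 and have data in the unit ball. Suppose a randomized algorithm returns an $\epsilon$-Pareto stationary point with probability at least $2/3$ on each of them. For small $\epsilon$, its worst-case cost is*

*(i) $\Omega(\epsilon^{-2})$ samples, even if the losses are known;*

*(ii) $\Omega(\epsilon^{-3+2/(q+2)})$ gradient evaluations, even if the data laws are known.*

A radius $\rho$ always exists, so Theorem 4.1(i) adds no assumption to those of Anonymous (2026), and the tails of the data enter only through $\log\rho$. Under (4.1), a uniformly chosen iterate is $2\epsilon$-Pareto stationary with probability at least $3/4$. Taking $\delta=1/9$, the two theorems therefore determine both optimal exponents.

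*Proof sketch.* There are three steps. First, $g_i$ is Lipschitz in the data, and is mean-square Lipschitz in $x$ near a sublevel set (Lemma A.1). Second, each level of the cascade adds only $\mathcal O(\Lambda/n)$ to the mean squared error, however many queries are asked (Lemma A.2). Third, a stopping-time argument turns these error bounds into (4.1) (Appendix B). If the last term of (3.2) has root mean square at most $\nu\ge\epsilon$, the cost is $\mathcal O(\nu\epsilon^{-3})$ fresh samples and $\mathcal O(1/(\nu\epsilon))$ tables. The choice of net balances these two costs. Theorem 4.2 is proved in Appendix C.

## 5 CONCLUSION

For data in $\mathbb R^q$ with a finite second moment, Wasserstein distributionally robust MOO has sample complexity $\tilde\Theta(\epsilon^{-2})$ and gradient complexity $\tilde\Theta(\epsilon^{-3+2/(q+2)})$. The two rates use different nets, and the sample-optimal net has size exponential in $q$. We do not know whether the trade-off between them is optimal. Unlike the method of Anonymous (2026), ours uses batches that grow with $1/\epsilon$.

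## A SUPPORTING LEMMAS

### A.1 REGULARITY OF THE ROBUST GRADIENTS

Define
$$\bar\ell(u)=\ell(u+\sigma+G)+L_w^2/\mu,\qquad B=\max\big\{1,\ \sup\{u\ge0:u^2\le4\Delta_0\bar\ell(2u)\}\big\}.$$
Since $v<2$, $B$ is finite. Put $\bar L=\bar\ell(2B)$ and $L_g=\gamma L_w/\mu$, and let
$$\mathcal S=\{x:H_i(x)-\inf H_i\le2\Delta_0\text{ for all }i\}.$$

**Lemma A.1.** *Under Assumptions 1–3, the following hold for each $i$.*

*(a) $g_i(x,\cdot)$ is $L_g$-Lipschitz.*

*(b) If $\|w\|\le\rho$, then $\|\hat g_i(x,w)-g_i(x,w)\|\le(L_w/\mu)(L_w/\gamma)^K\|\nabla_wf_i(x,w)\|$.*

*(c) If $x\in\mathcal S$, then $\|\nabla H_i(x)\|\le B$. If also $\|x'-x\|\le B/\bar L$, then*
$$\mathbb E\|g_i(x',w)-g_i(x,w)\|^2\le\bar L^2\|x'-x\|^2,$$
$$H_i(x')\le H_i(x)+\langle\nabla H_i(x),x'-x\rangle+\tfrac{\bar L}2\|x'-x\|^2.$$

*Proof.* Drop the index $i$. Writing $f(x,w)-f(x,\tilde w)$ as an integral of $\nabla_wf$ shows that it is $L_w\|w-\tilde w\|$-Lipschitz in $x$. Hence $\nabla_xf(x,\cdot)$ is $L_w$-Lipschitz.

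The unique maximizer $w^*$ in (2.2) satisfies $\gamma(w^*-w)=\nabla_wf(x,w^*)$, and $g(x,w)=\nabla_xf(x,w^*)$ by Danskin's theorem. The first identity gives
$$\mu\|w^*(x,w)-w^*(x',\tilde w)\|\le\gamma\|w-\tilde w\|+L_w\|x-x'\|,\qquad\mu\|w^*-w\|\le\|\nabla_wf(x,w)\|.$$
This proves (a). The iteration (3.1) is an $(L_w/\gamma)$-contraction with fixed point $w^*$, which proves (b).

For (c), the map $g(\cdot,w)$ is locally Lipschitz. Its pointwise Lipschitz constant at $x$ is at most $\ell(\|g(x,w)\|+G)+L_w^2/\mu$. Since $2v\le4$, Assumption 3 bounds the $L^2(\mathbb P)$ norm of this quantity by $\bar\ell(\|\nabla H(x)\|)$. Minkowski's inequality gives
$$\|g(x',\cdot)-g(x,\cdot)\|_{L^2}\le\|x'-x\|\int_0^1\bar\ell\big(\|\nabla H(x+s(x'-x))\|\big)\,ds.\tag{A.1}$$
The left side dominates $\|\nabla H(x')-\nabla H(x)\|$.

Fix a bounded set of mass at least $1/2$. For each $x$, it contains some $w$ with $\|g(x,w)-\nabla H(x)\|\le2\sigma$. As $g$ is continuous, $\nabla H$ is locally bounded, and by (A.1) it is continuous.

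We now argue as in Li et al. (2023). Suppose $\|\nabla H(x)\|\le u$ with $u>0$. By (A.1), along a ray from $x$ the gradient norm cannot reach $2u$ before distance $u/\bar\ell(2u)$. Within that distance, (A.1) is at most $\bar\ell(2u)\|x'-x\|$, and the corresponding descent inequality follows by integration.

Taking $u=\|\nabla H(x)\|$ and moving that distance along $-\nabla H(x)$ gives $u^2\le2\bar\ell(2u)(H(x)-\inf H)$. Thus $\|\nabla H\|\le B$ on $\mathcal S$. Taking $u=B$ gives the remaining claims. ∎

### A.2 ACCURACY OF THE CASCADE

**Lemma A.2.** *Let $n\ge300\Lambda$. Suppose each query $\psi_1,\dots,\psi_k$ is a function of the earlier answers and of randomness independent of Algorithm 2. Suppose also that $p[\|\psi_l\|^2]\le1$ almost surely. Then*
$$\frac1k\sum_{l=1}^k\mathbb E\big\|\mathsf{Cas}(\psi_l)-p[\psi_l]\big\|^2\le\frac{1300\Lambda J}n.$$

The proof combines a leave-one-out information bound (Feldman & Steinke, 2018), a second-order correction to exponential weights (Cesa-Bianchi et al., 2007), and an energy inequality of the kind known for LMS filters (Hassibi et al., 1996). As in Russo & Zou (2016), we use the Donsker–Varadhan inequality: if $Z'$ has the law of $Z$ and is independent of $Y$, then
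$$\mathbb EF(Z,Y)\le I(Z;Y)+\log\mathbb Ee^{F(Z',Y)}.\tag{A.2}$$

*Proof.* Clipping changes $p[\psi]$ by at most $n^{-1/2}$. Until the last step, $\psi$ denotes the clipped query. There are $N=kn^3$ rounds in total, and we suppress the round index. Put
$$e_j=a_j-p[\psi],\qquad E_j=\frac1N\sum_{\rm rounds}\mathbb E\|e_j\|^2,\qquad Q_j=\sum_{\rm rounds}\mathbb E\,\omega_j[\|\psi\|^2].$$
Each $\omega_j$ is nonnegative with mass at most 3, because $0<\varphi'<2$.

*Step 1: information about a block.* Fix $j\ge1$. Let $Z=(c_1,\dots,c_n)$ be block $j$, and let $Y$ be the sequence of its messages $\tilde a_j$. Let $W$ collect all randomness other than $Z$ and the noise of level $j$. Given $W$, the current query and all scores are functions of the earlier entries of $Y$. Since $W,c_1,\dots,c_n$ are independent,
$$I_j:=I(Z;Y,W)\le\sum_{l=1}^nI(c_l;Y\mid W,c_{-l}).$$
Each term is at most the expected KL divergence to the law of $Y$ obtained by deleting the contribution of $c_l$ from $a_j$ in every round. That contribution is $\varphi'(z_j(c_l))\psi(c_l)/n$ if $j<J$, and $\psi(c_l)/n$ if $j=J$. The chain rule, the formula for Gaussian KL divergence, and $(\varphi')^2\le2\varphi'$ give
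$$I_j\le\frac{Q_j}{ns_j^2}\quad(0<j<J),\qquad I_J\le\frac N{2s_J^2}\le\frac1{2n^2}.\tag{A.3}$$

*Step 2: the top level.* We have $\|e_J\|^2\le4n$. For a query independent of block $J$, the mean of $\|e_J\|^2$ is at most $1/n$. Apply (A.2) to $\|e_J\|^2/(4n)$, using $e^u\le1+2u$ on $[0,1]$. This gives
$$E_J\le4nI_J+2/n\le4/n.$$

*Step 3: a lower bound on the potential.* Let $\Gamma_j(z)=\Phi_j(z)-p[z]$. We claim that for $j<J$ the final score satisfies
$$\mathbb E\,\Gamma_j(z_j^{\rm final})\ge-\kappa_jQ_j/4.\tag{A.4}$$
For $j=0$ this holds because $\Gamma_0\ge0$. For $j>0$, put $\bar z=\min\{z,\Lambda\}$. The logarithmic term of $\Phi_j$ is at least $(\max z-\Lambda)_+\ge p[z-\bar z]$, and $\varphi$ is increasing. Hence
$$\Gamma_j(z)\ge p_j[\varphi(\bar z)]-p[\bar z].$$

Let $\zeta=1/(24\Lambda)$. We have $|\varphi(u)|\le2|u|$, $\varphi\ge-2\log2$, and
$$\varphi(u)-u=2\log\cosh(u/2)\ge\min\{u^2,|u|\}/6.$$
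Treating $|u|\le\Lambda$ and $u<-\Lambda$ separately, these facts give $\zeta\varphi(u)^2\le\varphi(u)-u$ for all $u\le\Lambda$. Since $e^y\le1+y+y^2$ for $y\le1$, it follows that $e^{-\zeta\varphi(u)}\le1-\zeta u$ for $u\le\Lambda$. So for every fixed $z$,
$$\mathbb E\exp\big(\zeta n(p[\bar z]-p_j[\varphi(\bar z)])\big)\le\big(e^{\zeta p[\bar z]}(1-\zeta p[\bar z])\big)^n\le1.$$
By (A.2) and (A.3),
$$-\mathbb E\,\Gamma_j(z_j^{\rm final})\le\frac{24\Lambda Q_j}{n^2s_j^2}\le\frac{\kappa_jQ_j}4,$$
which is (A.4).

*Step 4: one round.* Fix $j<J$, and let $\chi$ be the increment of $z_j$. The inequality $\log(1+y)\le y$ gives
$$\Phi_j(z_j+\chi)-\Phi_j(z_j)\le\omega_j[e^\chi-1].$$
Condition on the blocks, the outside randomness and all earlier noise. For a point $c$, put $y=\beta_js_j\|\psi(c)\|\le1/n$. Then $\chi(c)$ is Gaussian with variance $3y^2$, and $\mathbb Ee^{\chi(c)}=e^{A_1-A_2}$, where
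$$A_1=\beta_j\langle e_{j+1}-e_j,\psi(c)\rangle,\qquad A_2=(300\Lambda-\tfrac32)y^2\in[0,\tfrac14].$$
Since $\|a_{j+1}-a_j\|\le6\sqrt n\le6s_j$, we have $|A_1|\le6y\le1$. Therefore
$$\mathbb Ee^{\chi(c)}-1\le A_1-A_2+2A_1^2+2A_2^2\le A_1+72y^2-\frac{A_2}2\le A_1-\frac{\kappa_j}4\|\psi(c)\|^2.$$
Integrate against $\omega_j$, subtract $\mathbb E\,p[\chi]$, and use $p[\|\psi\|^2]\le1$. The conditional expected increase of $\Gamma_j$ is at most
$$\beta_j\langle e_{j+1}-e_j,e_j\rangle-\frac{\kappa_j}4\omega_j[\|\psi\|^2]+\kappa_j.$$
The inner product here is at most $\frac12(\|e_{j+1}\|^2-\|e_j\|^2)$.

*Step 5: summation.* Sum over the rounds and apply (A.4). The terms in $Q_j$ cancel, leaving
$$\tfrac12\beta_jN(E_j-E_{j+1})\le\Phi_j(0)+\kappa_jN.$$
Here $\beta_jN=n2^{-j}$, $\kappa_jN=300\Lambda2^{-j}$ and $\Phi_j(0)\le\Lambda2^{-j}$. Thus $E_j\le E_{j+1}+602\Lambda/n$, and Step 2 gives $E_0\le(602\Lambda J+4)/n$. By Jensen's inequality and the clipping bound, the quantity in the lemma is at most $2E_0+2/n\le1300\Lambda J/n$. ∎

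## B PROOF OF THEOREM 4.1

### B.1 PARAMETERS

Let $\rho\ge1$ satisfy $\mathbb P_i(\|w\|>\rho)\le\epsilon^2$ for all $i$. Let $\bar g_i(x,w)=g_i(x,w)$ if $\|w\|\le\rho$, and let $\bar g_i$ vanish elsewhere, including at $\perp$. Suppose the quantizer satisfies
$$\mathbb E\|\bar g_i(x,w)-\bar g_i(x,\pi(w))\|^2\le\nu^2\quad\text{for all }i\text{ and }x\in\mathcal S,\tag{B.1}$$
where $\epsilon\le\nu=\mathcal O(1)$. Set
$$\eta=\frac{\sqrt{\delta/m}}{12\bar L},\quad\xi=\frac{\epsilon\sqrt{\delta/m}}{50},\quad S=\Big\lceil\frac\nu\epsilon\Big\rceil,\quad b=\Big\lceil\frac{9\nu^2}{\xi^2}\Big\rceil,\quad V=B+\sigma+\nu+1.$$
Let $T$ be the least multiple of $S$ with $T\ge10\Delta_0/(\eta\epsilon^2)$. Let $n\ge2$ be the least integer with $n\ge1300V^2\Lambda J/\xi^2$. We take $\epsilon$ small enough that $T\le20\Delta_0/(\eta\epsilon^2)$ and $(B+\sigma)\epsilon^{3/2}\le\xi\le1$.

All iterates lie within $\eta BT$ of $x_0$. For such $x$ and $\|w\|\le\rho$,
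$$\|\nabla_wf_i(x,w)\|\le\|\nabla_wf_i(x_0,0)\|+L_w(\eta BT+\rho).$$
By Lemma A.1(b), some $K=\mathcal O(\log(\rho/\epsilon))$ ensures $\|\hat g_i(x,w)-\bar g_i(x,w)\|\le\xi$ for all these $x$ and all $w$.

### B.2 DESCENT AND ESTIMATION ERROR

Let $\tau$ be the first $t\le T$ with $x_t\notin\mathcal S$, or $T$ if there is none. Put
$$r_t=\max_i\|y_{t,i}-\nabla H_i(x_t)\|,\qquad\mathcal E=\sum_{t<\tau}r_t^2,\qquad\mathcal U=\sum_{t<\tau}\|u_t\|^2.$$
By (2.1), $\langle y_{t,i},u_t\rangle\ge\|u_t\|^2$, so $\langle\nabla H_i(x_t),u_t\rangle\ge\frac34\|u_t\|^2-r_t^2$. For $t<\tau$, Lemma A.1(c) gives
$$H_i(x_{t+1})\le H_i(x_t)-\tfrac\eta2\|u_t\|^2+\eta r_t^2.$$
Summing, we obtain on every sample path
$$H_i(x_\tau)\le H_i(x_0)+\eta\mathcal E,\qquad\mathcal U\le2\Delta_0/\eta+2\mathcal E.\tag{B.2}$$

Fix $i$. For $t<\tau$, let $t'=S\lfloor t/S\rfloor$ be the latest tabulation time. By (3.2), the error $y_{t,i}-\nabla H_i(x_t)$ is a sum of four terms. For each term we bound $\mathbb E\sum_{t<\tau}\|\cdot\|^2$.

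1. *The cascade error at $t'$.* At iterates in $\mathcal S$, the $L^2$ norm of $\hat g_i(x,\pi(w))$ is at most $B+\sigma+\nu+\xi\le V$. For the analysis, replace all queries from time $\tau$ onward by zero. This changes nothing before $\tau$, and $\tau$ depends on $\mathsf{Cas}_i$ only through its earlier answers. Lemma A.2 gives the bound $T\xi^2$.

2. *The centered average of the $b$ residuals at $t'$.* Its conditional second moment is at most $(\nu+2\xi)^2/b\le\xi^2$. The bound is $T\xi^2$.

3. *The centered SPIDER increments at times $s=t'+1,\dots,t$.* After multiplication by $\mathbf 1\{s-1<\tau\}$, these are martingale differences. By Lemma A.1(c), their conditional second moments are at most $\mathbf 1\{s-1<\tau\}(2\bar L^2\eta^2\|u_{s-1}\|^2+8\xi^2)/S$. Each occurs for at most $S$ values of $t$. The bound is $2\bar L^2\eta^2\,\mathbb E\,\mathcal U+8T\xi^2$.

4. *The bias $\mathbb E_w\hat g_i(x_t,w)-\nabla H_i(x_t)$.* By Hölder's inequality, its norm is at most $\xi+(B+\sigma)\epsilon^{3/2}\le2\xi$. The bound is $4T\xi^2$.

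Adding these bounds, summing over $i$ and using (B.2), we get
$$\mathbb E\,\mathcal E\le56mT\xi^2+8m\bar L^2\eta^2\,\mathbb E\,\mathcal U\le\frac{\delta\Delta_0}{2\eta}+\frac\delta{16}\Big(\frac{2\Delta_0}\eta+2\,\mathbb E\,\mathcal E\Big).$$
Since $\mathcal U\le TB^2$, the first inequality shows that $\mathbb E\,\mathcal E$ is finite. Rearranging gives $\mathbb E\,\mathcal E\le\delta\Delta_0/\eta$. So $\mathcal E\le\Delta_0/\eta$ with probability at least $1-\delta$.

On this event, (B.2) gives $x_\tau\in\mathcal S$, hence $\tau=T$, and also $\mathcal U\le4\Delta_0/\eta$. Moreover,
$$\min_\lambda\|\nabla H(x_t)\lambda\|\le\min\{B,\|\bar y_t\|+r_t\}\le\|u_t\|+r_t.$$
The left side of (4.1) is therefore at most $(2\mathcal U+2\mathcal E)/T\le10\Delta_0/(\eta T)\le\epsilon^2$.

### B.3 CHOICE OF THE QUANTIZER

Each objective uses $Jn+(T/S)b+TS$ samples and at most $(T/S)(M+b)+2TS$ inner solves. Put $D_M=\log((M+1)/\epsilon)$. Then $J=\mathcal O(\log(D_M/\epsilon))$ and $\Lambda=\mathcal O(D_M)$. The total cost is
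$$\mathcal O\big(\epsilon^{-2}D_M\log^2(D_M/\epsilon)+\nu\epsilon^{-3}\big)\ \text{samples},\qquad\mathcal O\Big(K\Big(\frac\nu{\epsilon^3}+\frac M{\nu\epsilon}\Big)\Big)\ \text{gradient evaluations}.\tag{B.3}$$

*Part (i).* Map the ball of radius $\rho$ to the nearest points of an $\epsilon$-net of size $M\le(3\rho/\epsilon)^q$, and map its complement to $\perp$. By Lemma A.1(a), (B.1) holds with $\nu=\max\{1,L_g\}\epsilon$. Since $D_M=\mathcal O(D)$, (B.3) gives the first bound.

The choice $\pi\equiv\perp$, with $M=0$ and $\nu=B+\sigma$, gives the second bound. Under a finite moment of order $a>0$, Markov's inequality allows $\rho=\mathcal O(\epsilon^{-2/a})$, so $D=\mathcal O(q\log(1/\epsilon))$.

*Part (ii).* Let $A=\lceil\log_2(1/\epsilon)\rceil$ and $\rho=2^AR$, so that $\mathbb P_i(\|w\|>\rho)\le\epsilon^2$. For $0\le a\le A$, the ball of radius $2^aR$ has a $3\epsilon^\theta2^aR$-net with at most $\epsilon^{-\theta q}$ points. Map $w$ to its nearest point in the net of the smallest such ball that contains it, and to $\perp$ if there is none. Then $M\le(A+1)\epsilon^{-\theta q}$, and
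$$\|w-\pi(w)\|\le3\epsilon^\theta\max\{R,2\|w\|\}\qquad(\|w\|\le\rho).$$
So (B.1) holds with $\nu=\max\{1,7L_gR\}\epsilon^\theta$. Substitute this in (B.3), and note that $3-\theta\le1+\theta(q+1)$ when $\theta\ge2/(q+2)$. ∎

## C PROOF OF THEOREM 4.2

Auxiliary symbols in this appendix are local to it. We take $x_0=0$ and $m$ identical objectives, so Pareto stationarity is ordinary stationarity of one function $H$. The constant $\kappa>0$ is small in terms of $L_0$, $L_w$ and $\sigma$, and $C$ denotes absolute constants.

In both constructions, $\nabla_wf$ vanishes on the support of $\mathbb P$. Strong concavity then gives $h^*=f$ there. In particular, the inner initialization gap is zero, so the bounds also hold under the fourth assumption of Anonymous (2026).

### C.1 SAMPLES

Let $d=1$ and
$$f(x,w)=\kappa\big(x^2/2-\sin x\,\sin(\tfrac\pi2w^{(1)})\big).$$
Let $\mathbb P^\pm$ be supported on the two points $(\pm1,0,\dots,0)$, with $\mathbb Ew^{(1)}=\pm2\epsilon/\kappa$. The Hessian of $f$ and the gradient noise are at most $C\kappa$, and the initial gap is at most $2\epsilon$. So the assumptions hold.

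We have $H_\pm'(x)=\kappa x\mp2\epsilon\cos x$. A point that is $\epsilon$-stationary for both laws would satisfy $|x|\le\epsilon/\kappa$ and $|\cos x|\le1/2$, which is impossible for small $\epsilon$. The algorithm therefore distinguishes the two laws with probability at least $2/3$. Their KL divergence is $\mathcal O(\epsilon^2/\kappa^2)$, so Pinsker's inequality forces $\Omega(\epsilon^{-2})$ samples.

### C.2 GRADIENT EVALUATIONS

*Construction.* Fix integers $M\ge64$ and $k\ge1$, and put $r=M^{-1/q}$ and $\alpha=M^{-1/2}$. By a volume argument, the unit ball contains $r$-separated points $w_1,\dots,w_M$. Let $\mathbb P$ be uniform on them.

For $t=1,\dots,k$, draw independent uniformly random orthonormal frames $(v_{t,j})_{j\le M}$ in $\mathbb R^{d_0}$. Let $u_t=\alpha\sum_jv_{t,j}$, which is a unit vector. Fix a smooth nondecreasing $\Psi$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. For $z=(z_1,\dots,z_k)\in\mathbb R^{kd_0}$, put $p_0=1$ and
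$$\bar z_t=\frac{z_t}{\sqrt{1+\|z_t\|^2}},\quad a_t=\langle u_t,\bar z_t\rangle,\quad p_t=\Psi(a_t),\quad Q_t=\sum_{s=t}^kp_s,\quad\Theta_t=p_{t-1}e^{-Q_t}.$$
Define
$$F=\sum_{t=1}^k\Big(\sqrt{1+\|z_t\|^2}-p_{t-1}(1+a_t)\Big),\qquad F_0=\alpha F+\alpha\sum_t\Theta_ta_t,\qquad F_j=\sum_t\Theta_t\langle v_{t,j},\bar z_t\rangle.$$
Let $\chi(w)$ be a fixed smooth function of $\|w\|^2$ that equals 1 near the origin and 0 for $\|w\|\ge1/3$. The loss is
$$f(x,w)=\kappa r^2\Big(F_0(x/r)-\sum_{j=1}^M\chi\Big(\frac{w-w_j}r\Big)F_j(x/r)\Big).$$
The bumps have disjoint supports. Since $\frac1M\sum_jv_{t,j}=\alpha u_t$, we get $H(x)=\kappa r^2\alpha F(x/r)$.

*The assumptions hold.* Let primes denote derivatives along a unit direction $(e_1,\dots,e_k)$, and set $e_0=0$. We have $|a_t'|\le\|e_t\|$ and $|a_t''|\le C\|e_t\|^2$, and the same bounds hold for $\langle v_{t,j},\bar z_t\rangle$.

Because $\Psi\ge0$ has a bounded second derivative, its first derivative is at most $C\sqrt\Psi$. Hence
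$$|p_t'|\le C\sqrt{p_t}\|e_t\|,\qquad|p_t''|\le C\|e_t\|^2,\qquad|Q_t'|\le C\sqrt{Q_t},\qquad|Q_t''|\le C.$$
It follows that
$$\sum_t\big(|\Theta_t|+|\Theta_t'|+|\Theta_t''|\big)\le C\sum_t(p_{t-1}+\|e_{t-1}\|^2)e^{-Q_t/2}\le C.$$
The last step uses $p_{t-1}e^{-Q_t/2}\le\sqrt e\int_{Q_t}^{Q_{t-1}}e^{-u/2}du$.

Thus each $F_j$ with $j\ge1$ has value, gradient and Hessian bounded by $C$. Also $|F''|\le C\sum_t\|e_t\|^2$, so $F_0$ has a bounded Hessian. Consequently $\|\nabla^2f\|\le C\kappa$ jointly in $(x,w)$, and the gradient noise is at most $C\kappa r$. Assumptions 1–3 hold for small $\kappa$. Finally, $F(0)-\inf F\le2k$.

*The gradient is large until the last link.* We claim that there is an absolute constant $c_0>0$ such that
$$a_k\le\tfrac12\quad\Longrightarrow\quad\|\nabla F\|\ge c_0.\tag{C.1}$$
Let $t$ be the first index with $a_t\le\frac12$, so that $p_{t-1}=1$. With $s=\sqrt{1+\|z_t\|^2}$,
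$$\nabla_{z_t}F=\bar z_t-\frac cs(u_t-a_t\bar z_t),\qquad c=1+\mathbf 1\{t<k\}\,\Psi'(a_t)(1+a_{t+1})\in[1,C].$$
If this vector vanished, $\bar z_t$ would be parallel to $u_t$. Then $1/s=\sqrt{1-a_t^2}$ and $a_t=c(1-a_t^2)^{3/2}$. This is impossible for $-1<a_t\le\frac12$, because $(3/4)^{3/2}>\frac12$.

The norm of the vector is a continuous function of $(c,\langle u_t,z_t\rangle,\|z_t\|)$ alone. It tends to 1 uniformly as $\|z_t\|\to\infty$. Compactness proves (C.1).

*Each link costs order $M$ evaluations.* Consider an algorithm that makes fewer than $N=k\lfloor M/64\rfloor$ evaluations, and treat its output as one more query. Split the queries into $k$ consecutive stages of length $\lfloor M/64\rfloor$.

In stage $t$, let a surrogate oracle answer with the function $f^{(t)}$ obtained by setting $p_s\equiv0$ for all $s\ge t$. Then $\Theta_t=p_{t-1}$, and $\Theta_s=0$ for $s>t$. The two terms of $F_0$ that contain $a_t$ cancel. Each answer therefore depends only on the frames before $t$ and on at most one vector $v_{t,j}$, whose index is determined by the queried $w$. Call that vector revealed.

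Run the algorithm against the surrogate. Before a query in stage $t$, condition on the algorithm's randomness, the earlier frames and the revealed vectors. The query is then fixed. For $s\ge t$, each unrevealed $v_{s,j}$ is uniform on the unit sphere of a subspace of dimension at least $d_0-M$. So
$$\mathbb E\langle v_{s,j},\bar z_s\rangle^2\le1/(d_0-M).$$
Take $d_0\ge M+640NkM^2$. By Markov's inequality and a union bound, with probability at least $9/10$ all these inner products, over all queries, are smaller than $\alpha/8$ in absolute value.

On this event, the unrevealed vectors contribute less than $1/8$ to $a_s$. The revealed vectors contribute at most $\alpha\sqrt{M/64}=1/8$. Hence $a_s<1/4$ for all $s\ge t$, and $f=f^{(t)}$ near the query. By induction the true run coincides with the surrogate run, and the output has $a_k<1/4$. By (C.1), it satisfies $\|\nabla H\|\ge\kappa c_0r\alpha$.

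*Scaling.* Choose
$$M=\Big\lfloor\Big(\frac{\kappa c_0}{2\epsilon}\Big)^{2q/(q+2)}\Big\rfloor,\qquad k=\Big\lfloor\frac{\Delta_0}{2\kappa r^2\alpha}\Big\rfloor.$$
For small $\epsilon$ we have $M\ge64$, $k\ge1$ and $2\epsilon\le\kappa c_0r\alpha\le6\epsilon$. The initial gap is at most $\Delta_0$, and $k=\Omega(1/(r\epsilon))$. By averaging, there is a fixed choice of frames on which the algorithm fails with probability at least $9/10$. The number of evaluations needed is therefore at least
$$N=\Omega\big(\epsilon^{-1}M^{1+1/q}\big)=\Omega\big(\epsilon^{-3+2/(q+2)}\big).\qquad∎$$
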